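# Sharp moment and mixing thresholds for unbiased MCMC estimation of Shapley effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapley effects for dependent inputs are defined through conditional distributions that are often accessible only by Markov chain Monte Carlo (MCMC). Hirono and Goda recently used chains that meet exactly to obtain unbiased estimators with finite variance and finite expected cost. As elsewhere in unbiased MCMC, their assumptions trade moments of the response against the speed of the chains. We show that neither the meeting nor this trade-off is needed. We construct an estimator with the same three properties whenever the response has a finite fourth moment and the conditional chains mix, on average, at rate $t^{-a}$ for some $a>1$. If the chains can also be run backward, an adaptive estimator requires only summable mixing coefficients and a logarithmic strengthening of the fourth moment. Both thresholds are optimal for algorithms that use the samplers as black boxes. With fewer than four moments, or with a regular nonsummable mixing rate, no such algorithm attains the Monte Carlo rate, even if bias is allowed.

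**Key words.** variance-based sensitivity analysis, Shapley effects, dependent inputs, unbiased Markov chain Monte Carlo, mixing coefficients, lower bounds

**MSC codes.** 65C05, 65C40, 60J22

## 1. Introduction

Variance-based sensitivity analysis attributes the variance of a model output $f(X)$ to the components of a random input $X$. Shapley effects [15, 20] do so with nonnegative shares that add up to the variance, whether or not the inputs are independent. The standard estimators [3, 9, 20] average increments of conditional variances along random permutations, and so require draws from many conditional distributions. Such draws may be unavailable even when the joint distribution is easy to simulate.

Hirono and Goda [10] replaced conditional draws by conditional Markov chains and removed the resulting bias with the meeting correction of [8, 11]. Their main result gives conditions under which the estimated Shapley vector is unbiased, has finite variance, and has finite expected cost. We call an estimator with these three properties *canonical*. Their construction needs a coupling with a finite meeting time $\tau$. For a response with $q$ moments and meeting tails of order $t^{-\kappa}$, their variance bound requires
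$$q>4,\qquad \kappa>\frac{2q}{q-4}. \tag{1.1}$$
The required exponent diverges as $q$ decreases to four.

The general theory has the same feature. Condition (1.1) is that of Middleton et al. [14] for a test function quadratic in $f$. Douc et al. [7] obtain the same relation for the meeting time of two independently initialized stationary chains. Kahalé [12] does not need exact meeting, but requires $\sum_t\{\nu(t)/(t+1)\}^{1/2}<\infty$ for a bound $\nu(t)$ on the mean square coupling error of the test function. For unbounded test functions this error again depends on both moments and mixing, and the condition excludes summable rates such as $1/(t\log^2t)$. The sharp efficiency bounds of Papp and Power [16] concern contractive couplings.

In this paper we determine the thresholds for Shapley effects. Let $\beta(t)$ be the total variation distance from equilibrium after $t$ conditional transitions, averaged over the initial input. We prove the following.

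1. A canonical estimator exists if $f\in L^4$ and $\beta(t)=O(t^{-a})$ for some $a>1$ (Theorem 3.4). It simulates no coupling and has no tuning parameter. For ergodic kernels, it replaces (1.1) by $q\ge4$ and $\kappa>2$.
2. If the time-reversed kernels can be simulated, it suffices that $\sum_t\beta(t)<\infty$ and $\mathbb E[f^4\log^4(e+|f|)]<\infty$ (Theorem 3.3).
3. For black-box algorithms, the moment exponent four and the summability condition cannot be lowered (Theorem 4.1). In particular, the class of problems with $f\in L^q$ and $\beta(t)=O(t^{-a})$ admits a canonical estimator if and only if $q\ge4$ and $a>1$.

The gain is not only in the analysis: Example 3.6 satisfies our assumptions, while the estimator of [10] has infinite variance for every averaging window.

Our constructions start from the familiar fact that a joint draw is also an exact draw from each of its own conditional distributions, so a conditional chain started there is stationary. We combine this with the Haar wavelet decomposition of the variance [17] and randomized truncation [18]. For a quadratic functional, the Haar terms are the antithetic differences of Blanchet and Glynn [2]. Running a chain in both directions from an exact draw goes back to Besag and Clifford [1].

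Two further ingredients give the sharp conditions. First, we split the response by magnitude, and spend extra effort on a layer of large values only when the initial draw reaches that layer. This separates the moment condition from the mixing condition. Second, we use a truncation rule that depends on the trajectory and samples each Haar coefficient in exact proportion to its absolute value. Its analysis uses the mass-transport principle on $\mathbb Z$ [13].

Section 2 collects definitions and a moment inequality. Section 3 constructs and analyzes the estimators. Section 4 proves the lower bounds, and Section 5 discusses what remains open.

## 2. Preliminaries

Let $X=(X_1,\dots,X_d)\sim\rho$ take values in a product of standard Borel spaces. Let $f\in L^2(\rho)$ have variance $\sigma^2$. We write $[d]=\{1,\dots,d\}$ and $-u=[d]\setminus u$. The symbol $\lesssim$ denotes an inequality up to an absolute constant. *Work* counts joint draws, Markov transitions, evaluations of $f$, and arithmetic operations, each at unit cost.

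### 2.1. Shapley effects

For $u\subseteq[d]$, put $C(u)=\mathbb E[\mathbb V[f(X)\mid X_{-u}]]$. Let $\pi$ be a uniform permutation of $[d]$, independent of $X$, and let $U_\ell=\{\pi(1),\dots,\pi(\ell)\}$, with $U_0=\emptyset$. The unnormalized Shapley effect of input $j$ is
$$\phi_j=\mathbb E\big[C(U_{\pi^{-1}(j)})-C(U_{\pi^{-1}(j)-1})\big]. \tag{2.1}$$

### 2.2. Stationary conditional chains

Let $\mu_u^x$ be the law of $X$ given $X_{-u}=x_{-u}$. For every nonempty $u$, we are given a Markov kernel $K_u$ that does not change the coordinates in $-u$ and leaves almost every $\mu_u^x$ invariant. Define
$$\alpha(t)=\max_u\,\sup_{y\in\mathbb R}\,\mathbb E\big|K_u^t(X,\{f\le y\})-\mu_u^X(\{f\le y\})\big|,\qquad \beta(t)=\max_u\,\mathbb E\big\|K_u^t(X,\cdot)-\mu_u^X\big\|_{\rm TV}.$$
Then $\alpha(t)\le\beta(t)$. The coefficient $\alpha$ is of the type studied in [5] and involves only the distribution function of the response. Our upper bounds use $\alpha$, whereas our lower bounds hold under the stronger assumption on $\beta$.

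The reversal $K_u^*$ is defined by $\rho(dx)K_u(x,dy)=\rho(dy)K_u^*(y,dx)$. It equals $K_u$ for a reversible kernel. For a sweep of reversible updates, it is the same sweep in the opposite order. It is therefore available for all the samplers used in [10].

Fix $u$ and suppress it from the notation. Put $Z_0=X$. Generate $Z_1,Z_2,\dots$ with $K$ and, independently given $X$, generate $Z_{-1},Z_{-2},\dots$ with $K^*$. The path $Z=(Z_t)_{t\in\mathbb Z}$ is stationary. For a function $h$, let $\Pi h(x)=\mu_u^x(h)$, which is constant along the path, and set
$$M_nh(t)=\frac1n\sum_{l=t}^{t+n-1}h(Z_l),\qquad \Delta_nh(t)=M_nh(t)-M_nh(t-n).$$
We call $h$ *admissible* if $h=\chi\circ f$ for a continuous nondecreasing $\chi:\mathbb R\to[-1,1]$.

The next lemma is a version of inequalities of Rio [19] and Dedecker and Doukhan [4]. We include its short proof.

**Lemma 2.1 (Moments of time averages).** *For admissible $h$, $r\in(2,3]$, and $n\ge1$,*
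$$\mathbb E|M_nh(0)-\Pi h(X)|^r\lesssim n^{-r/2}\sum_{t=0}^{n-1}(t+1)^{r/2-1}\alpha(t).$$
*The same bound holds for $\mathbb E|\Delta_nh(0)|^r$.*

*Proof.* Put $\bar h=h-\Pi h$, so that $|\bar h|\le2$. Since $\chi(y)=\chi(\infty)-\int\mathbf 1\{y\le z\}\,d\chi(z)$, we have $\mathbb E|K^t\bar h(X)|\le2\alpha(t)$.

Let $G_l=\sum_{t=1}^l\bar h(Z_t)$ and $F(y)=|y|^r$. By convexity, for $m\le n$,
$$F(G_m)\le\sum_{t=1}^mF'(G_t)\bar h(Z_t)=\sum_{l=1}^m\big[F'(G_l)-F'(G_{l-1})\big]\sum_{t=l}^m\bar h(Z_t).$$
The bracket has modulus at most $12(|G_l|^{r-2}+|G_{l-1}|^{r-2})$. Given $Z_0,\dots,Z_l$, the conditional mean of the inner sum has modulus at most $W(Z_l)$, where $W=\sum_{t=0}^{n-1}|K^t\bar h|$. By Hölder's inequality, $Q=\max_{m\le n}\mathbb E|G_m|^r$ satisfies $Q\le24n\,Q^{1-2/r}\|W\|_{r/2}$. Hence $Q\le(24n)^{r/2}\,\mathbb E[W(X)^{r/2}]$.

For numbers $y_t\in[0,1]$, the mean value theorem applied to successive partial sums gives
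$$\Big(\sum_{t=0}^{n-1}y_t\Big)^{r/2}\le\frac r2\sum_{t=0}^{n-1}(t+1)^{r/2-1}y_t.$$
Taking $y_t=|K^t\bar h(X)|/2$ proves the first bound. The second follows from stationarity and the triangle inequality. ∎

### 2.3. Meeting-based estimators

We recall the estimator of [10] for later comparison. Start a second $K$-chain $\widetilde Z$ at $X$, and couple it so that $Z_t=\widetilde Z_{t-1}$ for all $t\ge\tau$, where $\tau$ is the first time this equality holds. With $\psi(z)=(f(X)-f(z))^2/2$, a window $1\le k\le m$, and $n=m-k+1$, the estimate of $C(u)$ is
$$\frac1n\sum_{t=k}^m\psi(Z_t)+\sum_{t=k+1}^{\tau-1}\min\Big\{1,\frac{t-k}n\Big\}\big[\psi(Z_t)-\psi(\widetilde Z_{t-1})\big]. \tag{2.2}$$
Let $\tau_\ell$ be the meeting time for $u=U_\ell$, with $\tau_0=1$. The finite-variance theorem in [10, Section 3.5] assumes, for some $p\in(2,\infty]$, that
$$\mathbb E\sum_{\ell=1}^dL_\ell^2(1+2b_\ell)^2<\infty,\qquad b_\ell=\sum_{t>k}\min\Big\{1,\frac{t-k}n\Big\}\,\mathbb P\big(\max(\tau_{\ell-1},\tau_\ell)>t\mid X,\pi\big)^{\frac12-\frac1p}. \tag{2.3}$$
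Here $L_\ell$ is the supremum over time of the conditional $L^p$ norm of the difference of $\psi$ between levels $\ell$ and $\ell-1$. With $p=q/2$ and tails of order $t^{-\kappa}$, convergence of $b_\ell$ is condition (1.1).

## 3. Estimation of Shapley effects without meeting

Throughout this section, except in the comparison of Section 3.7, we assume $\sum_t\alpha(t)<\infty$. We first estimate a single $C(u)$ and then take differences along a permutation.

### 3.1. Decomposition by magnitude and time scale

Define the symmetric bilinear form
$$\Gamma(g,h)=\mathbb E[g(X)h(X)]-\mathbb E[\Pi g(X)\,\Pi h(X)],$$
so that $C(u)=\Gamma(f,f)$. Let $f_{-1}=0$ and, for $i\ge0$, put
$$f_i=\max\{-2^i,\min\{f,2^i\}\},\qquad g_i=2^{-i}(f_i-f_{i-1}),\qquad h_i=2^{-i-1}(f_i+f_{i-1}).$$
Both $g_i$ and $h_i$ are admissible. Since $f_i\to f$ in $L^2(\rho)$, telescoping $\Gamma(f_i,f_i)$ gives
$$C(u)=\sum_{i\ge0}2^{2i+1}\Gamma(g_i,h_i). \tag{3.1}$$
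For $i\ge1$, we have $g_i(X)\ne0$ exactly when $|f(X)|>2^{i-1}$. Write $p_i=\mathbb P(g_i(X)\neq0)$ and
$$m_s=1+\mathbb E\big[f(X)^4\log^s(e+|f(X)|)\big],\qquad 0\le s\le4.$$
Summing geometric series, we obtain
$$\sum_{i\ge0}4^i\,\mathbf 1\{g_i(X)\ne0\}\lesssim1+f(X)^2,\qquad\sum_{i\ge0}16^i(i+1)^sp_i\lesssim m_s. \tag{3.2}$$

Next, let $g,h$ be admissible. Splitting a block into halves and using stationarity gives
$$\mathbb E[M_ng(0)M_nh(0)]-\mathbb E[M_{2n}g(0)M_{2n}h(0)]=\tfrac14\mathbb E[\Delta_ng(0)\Delta_nh(0)].$$
Lemma 2.1 with $r=5/2$ bounds the $5/2$-moments of $M_nh(0)-\Pi h(X)$ and $\Delta_nh(0)$ by a constant times
$$\varepsilon_n:=n^{-5/4}\sum_{t=0}^{n-1}(t+1)^{1/4}\alpha(t)\le\frac1n\sum_{t\ge0}\alpha(t). \tag{3.3}$$
We therefore have the absolutely convergent expansion
$$\mathbb E[M_ng(0)M_nh(0)]-\mathbb E[\Pi g(X)\,\Pi h(X)]=\frac14\sum_{k\ge0}\mathbb E[\Delta_{2^kn}g(0)\,\Delta_{2^kn}h(0)]. \tag{3.4}$$

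### 3.2. Adaptive truncation

The truncation rule rests on the identity
$$\Delta_{2n}g(t)=\tfrac12\Delta_ng(t-n)+\Delta_ng(t)+\tfrac12\Delta_ng(t+n), \tag{3.5}$$
which follows by writing both sides in terms of four consecutive block means. Thus a large coefficient at one scale is always visible at the preceding scale.

Fix admissible $g,h$ and an integer $w\ge1$, and put $n_k=2^kw$. We proceed in stages and stop at the first rejection. Auxiliary random variables are independent of the path and of each other, and $0/0=0$.

*Stage $0$.* Draw a center $S_0$ uniformly from $\{1-w,\dots,w\}$. Accept with probability
$$|g(Z_0)|\;\frac{w\,|\Delta_wg(S_0)|}{\sum_{t=S_0-w}^{S_0+w-1}|g(Z_t)|}. \tag{3.6}$$

*Stage $k+1$.* Draw $\xi_k\in\{-1,0,1\}$ with probabilities $\frac14,\frac12,\frac14$, and set $S_{k+1}=S_k+n_k\xi_k$. With $n=n_k$ and $t=S_{k+1}$, accept with probability
$$\frac{|\Delta_{2n}g(t)|}{\frac12|\Delta_ng(t-n)|+|\Delta_ng(t)|+\frac12|\Delta_ng(t+n)|}. \tag{3.7}$$

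Both expressions are at most one, by the triangle inequality and (3.5). Let $E_k$ be the event that stages $0,\dots,k$ are all accepted. Define
$$R_k=\mathbf 1_{E_k}\,2^{k-1}\operatorname{sgn}\big(\Delta_{n_k}g(S_k)\big)\,\Delta_{n_k}h(S_k),$$
$$B(g,h,w)=g(X)\Big[h(X)-\frac1w\sum_{t=0}^{w-1}M_wh(-t)\Big]+\sum_{k\ge0}R_k. \tag{3.8}$$
If $g(X)=0$, then $B(g,h,w)=0$ and nothing is simulated.

### 3.3. Contribution estimates

For parameters $s\in[0,4]$ and $\lambda\ge1$, set
$$w_i=\big\lceil\lambda\,16^i(i+1)^{s-1}\big\rceil.$$

**Algorithm 3.1 (One contribution vector).**

1. Draw $X\sim\rho$ and an independent uniform permutation $\pi$. Set $A_0=0$.
2. For $\ell=1,\dots,d$, start the chain for $u=U_\ell$ at $X$, extend it in either direction as needed, and compute
$$A_\ell=\sum_{i:\,g_i(X)\ne0}2^{2i+1}B(g_i,h_i,w_i).$$
3. Return $D_{\pi(\ell)}=A_\ell-A_{\ell-1}$ for $\ell=1,\dots,d$.

The sum in step 2 is finite. The analysis uses only the marginal law of each level, so random numbers may be shared across levels, as proposed in [10].

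### 3.4. Unbiasedness

Seen from its center, an accepted path has an explicit law. We write $Z_{S+\cdot}=(Z_{S+t})_{t\in\mathbb Z}$.

**Lemma 3.1 (Law of an accepted path).** *For every $k\ge0$ and every bounded measurable function $F$ of the path,*
$$\mathbb E\big[\mathbf 1_{E_k}F(Z_{S_k+\cdot})\big]=2^{-k-1}\,\mathbb E\big[|\Delta_{n_k}g(0)|\,F(Z)\big]. \tag{3.9}$$

*Proof.* For $k=0$, condition on $S_0=l$ and shift the path by $l$. By stationarity, the left-hand side equals
$$\frac1{2w}\sum_{l=1-w}^{w}\mathbb E\left[|g(Z_{-l})|\,\frac{w\,|\Delta_wg(0)|}{\sum_{t=-w}^{w-1}|g(Z_t)|}\,F(Z)\right]=\frac12\,\mathbb E\big[|\Delta_wg(0)|F(Z)\big].$$

Suppose that (3.9) holds for $k$. Put $n=n_k$, and let $a(Z)$ be the ratio (3.7) at $t=0$. Condition on $\xi_k=l$, apply (3.9) to the function $Z\mapsto(aF)(Z_{ln+\cdot})$, and shift by $ln$. This gives
$$\mathbb E\big[\mathbf 1_{E_{k+1}}F(Z_{S_{k+1}+\cdot})\big]=2^{-k-1}\,\mathbb E\Big[\sum_{l=-1}^1\mathbb P(\xi_k=l)\,|\Delta_ng(-ln)|\;a(Z)F(Z)\Big].$$
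The sum over $l$ is half the denominator of $a(Z)$. This proves (3.9) for $k+1$. ∎

**Proposition 3.2 (Estimation of one layer).** *The stages terminate almost surely, $\mathbb E[B(g,h,w)]=\Gamma(g,h)$, and*
$$\mathbb E\Big[\Big(\sum_{k\ge0}|R_k|\Big)^2\Big]\lesssim\frac1w\sum_{t\ge0}\alpha(t)\min\Big\{1,\frac{t+1}w\Big\}^{1/4}. \tag{3.10}$$
*Apart from the evaluation of $g(X)$, the expected work is at most an absolute constant times*
$$w\,\mathbb P(g(X)\ne0)+w\sum_{k\ge0}\mathbb E|\Delta_{n_k}g(0)|. \tag{3.11}$$

*Proof.* Taking $F=1$ in (3.9) gives
$$\mathbb P(E_k)=2^{-k-1}\mathbb E|\Delta_{n_k}g(0)|\le2^{-k},$$
which proves termination. Since $|S_k|\le n_k$, stage $k$ uses only states $Z_t$ with $|t|\le2n_k$ and costs $O(n_k)$. Stage $0$ and the first term of (3.8) are computed only if $g(X)\ne0$. Stage $k+1$ is computed only on $E_k$. This proves (3.11).

For $r\in\{3/2,3\}$, Lemma 3.1, the bound $|\Delta_nh|\le2$, and Hölder's inequality give
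$$\mathbb E|R_k|^r=2^{(k-1)r-k-1}\,\mathbb E\big[|\Delta_{n_k}g(0)|\,|\Delta_{n_k}h(0)|^r\big]\lesssim2^{k(r-1)}\varepsilon_{n_k}.$$
Put $e_k=2^k\varepsilon_{n_k}$. For $k\le l$, it follows that
$$\mathbb E|R_kR_l|\le\|R_k\|_3\|R_l\|_{3/2}\lesssim2^{-(l-k)/3}e_k^{1/3}e_l^{2/3}\le2^{-(l-k)/3}(e_k+e_l).$$
The left-hand side of (3.10) is therefore bounded by a constant times
$$\sum_{k\ge0}e_k=\frac1w\sum_{t\ge0}\alpha(t)\sum_{k:\,n_k\ge t+1}\Big(\frac{t+1}{n_k}\Big)^{1/4}.$$
Summing the inner geometric series proves (3.10).

In particular, we may take expectations in (3.8) term by term. By stationarity, the first term has mean $\mathbb E[g(X)h(X)]-\mathbb E[M_wg(0)M_wh(0)]$. By (3.9),
$$\mathbb E[R_k]=\tfrac14\mathbb E[\Delta_{n_k}g(0)\,\Delta_{n_k}h(0)].$$
Now (3.4) shows that the sum of these means is $\Gamma(g,h)$. ∎

### 3.5. Variance bounds and computational cost

For $s\in[0,4]$, put
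$$T_s=1+\sum_{t\ge0}\alpha(t)\log^{4-s}(e+t).$$

**Theorem 3.3 (Summable mixing coefficients).** *Suppose that $m_s<\infty$ and $T_s<\infty$ for some $s\in[0,4]$. For this $s$ and every $\lambda\ge1$, Algorithm 3.1 terminates almost surely, and*
$$\mathbb E[D_j]=\phi_j,\qquad\sum_{j=1}^dD_j=A_d,\qquad\mathbb E[A_d]=\sigma^2. \tag{3.12}$$
*Its output and its work $\mathcal C$ satisfy*
$$\sum_{j=1}^d\mathbb E[D_j^2]\lesssim d\Big(m_0+\frac{T_s}\lambda\Big),\qquad\mathbb E[\mathcal C]\lesssim d\,\lambda\,m_s\log\Big(e+\frac{T_s}\lambda\Big).$$

*Proof.* Condition on $\pi$ and fix a level $\ell$. Up to a constant factor, $y^{1/16}/\log(e+y)$ is increasing on $[1,\infty)$. Hence
$$\min\Big\{1,\frac{t+1}w\Big\}^{1/4}\lesssim\Big(\frac{\log(e+t)}{\log(e+w)}\Big)^{4-s}.$$
Since $w_i\ge8^i$, we have $\log(e+w_i)\gtrsim i+1$. Write $R_k^{(i)}$ for the corrections in layer $i$. By (3.10),
$$\Big\|\sum_k|R_k^{(i)}|\Big\|_2\lesssim\Big(\frac{T_s}{w_i(i+1)^{4-s}}\Big)^{1/2}\le4^{-i}(i+1)^{-3/2}\Big(\frac{T_s}\lambda\Big)^{1/2}.$$
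The first term in (3.8) has modulus at most $2\cdot\mathbf 1\{g_i(X)\ne0\}$. Thus (3.2) and Minkowski's inequality yield
$$\Big\|\sum_{i\ge0}2^{2i+1}|B(g_i,h_i,w_i)|\Big\|_2\lesssim m_0^{1/2}+\Big(\frac{T_s}\lambda\Big)^{1/2}.$$
This proves the second-moment bound, because $\sum_jD_j^2\le4\sum_\ell A_\ell^2$. It also justifies summing expectations over layers. Proposition 3.2 and (3.1) then give $\mathbb E[A_\ell\mid\pi]=C(U_\ell)$, and (3.12) follows from (2.1) and telescoping.

For the work, $|g_i|\le1$, the bound (3.3), and $w_i\ge\lambda$ give
$$\mathbb E|\Delta_{2^kw_i}g_i(0)|\lesssim\min\Big\{p_i,\Big(\frac{T_s}{2^k\lambda}\Big)^{2/5}\Big\}.$$
Use the first bound for $k<\lceil\log_2(1+T_s/\lambda)\rceil+15i$ and the second for the remaining $k$. By (3.11), the expected work in layer $i$ is at most a constant times
$$w_i\big[(i+1)\,p_i\log(e+T_s/\lambda)+64^{-i}\big].$$
Since $w_i\le2\lambda16^i(i+1)^{s-1}$, summing over $i$ with (3.2), and then over the levels, completes the proof. ∎

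The choice $s=4$ requires nothing beyond summability of $\alpha$, and it applies to every $f\in L^q$ with $q>4$. The choice $s=0$ requires nothing beyond a fourth moment of $f$, provided $\sum_t\alpha(t)\log^4(e+t)<\infty$. The value $\lambda=1$ is always valid. If $\lambda$ is of order $T_s$, the product of expected work and covariance trace is $O(d^2m_0m_sT_s)$, which is linear in $T_s$.

### 3.6. Forward simulation only

We now remove the need for $K_u^*$, at the price of a polynomial rate. Define the forward average
$$H_nh=\frac1n\sum_{t=1}^n\big[2M_nh(t)-M_nh(t+n)\big].$$
Put $c_l=\mathbb E[M_ng(0)M_nh(ln)]$. Stationarity gives $\mathbb E[g(X)H_nh]=2c_1-c_2$ and $\mathbb E[\Delta_ng(n)\Delta_nh(2n)]=2c_1-c_2-c_0$. Therefore
$$\mathbb E[g(X)H_nh]-\mathbb E[M_ng(0)M_nh(0)]=\mathbb E[\Delta_ng(n)\,\Delta_nh(2n)]. \tag{3.13}$$
This identity lets us pass from terms that vanish when $g(X)=0$ to products of two small differences.

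Let $v_i=\lceil16^i/(i+1)^2\rceil$ and $n_{i,k}=2^kv_i$. Set $Y_i=g_i(X)[h_i(X)-H_{v_i}h_i]$. With $n=n_{i,k}$, define, for $0\le k<i^2$,
$$Y_{i,k}=g_i(X)\,[H_nh_i-H_{2n}h_i],\qquad q_{i,k}=2^{-k},$$
and, for $k\ge i^2$,
$$Y_{i,k}=\tfrac14\Delta_ng_i(n)\Delta_nh_i(n)+\mathbf 1\{k=i^2\}\,\Delta_ng_i(n)\Delta_nh_i(2n),\qquad q_{i,k}=\frac1{n(i+1)(i+2)(k+1)(k+2)}.$$
Each $Y_{i,k}$ depends only on $Z_0,\dots,Z_{6n}$.

We use Bernoulli variables $I_{i,k}$ with means $q_{i,k}$, independent of the path. Those with $k<i^2$ are drawn only if $g_i(X)\ne0$. For the others, draw one pair $(i,k)$ with probability $1/[(i+1)(i+2)(k+1)(k+2)]$. If $k\ge i^2$, set its indicator to one with probability $1/n_{i,k}$. All remaining indicators with $k\ge i^2$ are zero. In step 2 of Algorithm 3.1, now use
$$A_\ell=\sum_{i\ge0}2^{2i+1}\Big[Y_i+\sum_{k\ge0}\frac{I_{i,k}}{q_{i,k}}Y_{i,k}\Big]. \tag{3.14}$$
Only finitely many terms have to be evaluated.

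**Theorem 3.4 (Fourth moments and arbitrary kernels).** *Suppose that $f\in L^4(\rho)$ and $\alpha(t)=O(t^{-a})$ for some $a>1$. Then Algorithm 3.1 with the level estimates (3.14) satisfies (3.12) and has finite variance and finite expected work.*

*Proof.* Condition on $\pi$ and fix a level. Constants in this proof may depend on $f$ and $\alpha$. Choose $\delta\in(0,1/2]$ with $\delta<a-1$, and put $r=2+2\delta$. Lemma 2.1 gives, uniformly over admissible $h$,
$$\|H_nh-\Pi h(X)\|_r+\|\Delta_nh(0)\|_r=O(n^{-1/2}). \tag{3.15}$$

We show that the sum of the absolute values of the terms in (3.14) is in $L^2$. For the terms $Y_i$, this follows from $|Y_i|\le4\cdot\mathbf 1\{g_i(X)\ne0\}$ and (3.2). For the others, note that $\|I_{i,k}Y_{i,k}/q_{i,k}\|_2=q_{i,k}^{-1/2}\|Y_{i,k}\|_2$.

If $k<i^2$, Hölder's inequality and (3.15) give
$$4^iq_{i,k}^{-1/2}\|Y_{i,k}\|_2=O\big(4^iv_i^{-1/2}p_i^{1/2-1/r}\big)=O\big((i+1)\,p_i^{1/2-1/r}\big).$$
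There are $i^2$ such terms in layer $i$, and $p_i=O(16^{-i})$. Their total is finite.

If $k\ge i^2$, boundedness and (3.15) give $\mathbb E|\Delta_nh(0)|^4=O(n^{-1-\delta})$ for admissible $h$. By the Cauchy–Schwarz inequality, $\|Y_{i,k}\|_2=O(n_{i,k}^{-(1+\delta)/2})$. Hence
$$4^iq_{i,k}^{-1/2}\|Y_{i,k}\|_2=O\big(4^i(i+2)(k+2)\,2^{-k\delta/2}\big),$$
which is summable over $i\ge0$ and $k\ge i^2$.

Thus $A_\ell\in L^2$, and its mean can be computed term by term. With $n=n_{i,i^2}$, telescoping gives
$$\mathbb E[Y_i]+\sum_{k<i^2}\mathbb E[Y_{i,k}]=\mathbb E[g_i(X)h_i(X)]-\mathbb E[g_i(X)H_nh_i].$$
By (3.13) and (3.4),
$$\sum_{k\ge i^2}\mathbb E[Y_{i,k}]=\mathbb E[g_i(X)H_nh_i]-\mathbb E[\Pi g_i(X)\,\Pi h_i(X)].$$
These add up to $\Gamma(g_i,h_i)$, so (3.1) and (2.1) give (3.12).

Finally, the terms $Y_i$ and $Y_{i,k}$ with $k<i^2$ require expected work of order $\sum_ip_iv_i(1+i^2)\lesssim\sum_i16^ip_i<\infty$. The remaining terms require expected work of order $\sum_i\sum_{k\ge i^2}q_{i,k}n_{i,k}\le1$. ∎

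### 3.7. Comparison with meeting conditions

A coupling can be used to verify our assumptions without being simulated.

**Corollary 3.5 (Conditions on meeting times).** *Suppose that $\beta(t)\to0$ and that every $K_u$ admits a coupling as in Section 2.3. Probabilities below include the randomness of $X$.*

1. *If $f\in L^4(\rho)$ and, for every $u$, $\mathbb P(\tau>t)=O(t^{-\kappa})$ with $\kappa>2$, then Theorem 3.4 applies.*
2. *If $m_4<\infty$ and, for every $u$, $\mathbb E[\tau^2]<\infty$, then Theorem 3.3 applies with $s=4$. The condition on $\tau$ holds whenever $\mathbb E[b_\ell^2]<\infty$ for all $\ell$ in (2.3).*

*Proof.* The coupling inequality gives $\mathbb E\|K_u^l(X,\cdot)-K_u^{l-1}(X,\cdot)\|_{\rm TV}\le\mathbb P(\tau>l)$. As in [11], summing over $l>t$ yields
$$\mathbb E\|K_u^t(X,\cdot)-\mu_u^X\|_{\rm TV}\le\sum_{l>t}\mathbb P(\tau>l).$$
In the first case this is $O(t^{1-\kappa})$. In the second case its sum over $t$ is at most $\mathbb E[\tau^2]$. Finally, $y_t=\mathbb P(\tau_\ell>t\mid X,\pi)$ is nonincreasing, so
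$$\sum_{t\ge0}(t+1)y_t\le\Big(\sum_{t\ge0}y_t^{1/2}\Big)^2\le(m+1+b_\ell)^2.$$
Every nonempty $u$ occurs as some $U_\ell$ with positive probability, which proves the last assertion. ∎

Condition (2.3) can also hold when $\mathbb E[b_\ell^2]=\infty$, if $L_\ell$ is small wherever meeting is slow. Corollary 3.5 makes no claim about that situation.

**Example 3.6 (Infinite variance of the meeting correction).** Let $\mathbb P(X_1=i)=3\cdot4^{-i}$ for $i\ge1$, let $X_2$ be an independent fair bit, and let $f(x)=2^{x_1/3}x_2$. The kernel $K_{\{2\}}$ replaces $x_2$ by a fresh fair bit with probability $2^{-x_1}$. The other kernels sample their targets exactly. Then $f\in L^q$ for every $q<6$, and
$$\beta(t)\le3\sum_{i\ge1}4^{-i}(1-2^{-i})^t=O(t^{-2}).$$
Theorems 3.3 and 3.4 both apply.

Consider (2.2) for $u=\{2\}$, with the refresh decisions and bits shared by the two chains. Given $X_1=i$, the first transition changes the bit with probability $2^{-i-1}$. The chains then differ until the next refresh, so $\tau-1$ is geometric with mean $2^i$. On this event, (2.2) is at least $2^{2i/3-1}(\tau-1-m)_+$. Its second moment is therefore at least a positive constant, depending on $m$, times
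$$\sum_{i\ge1}4^{-i}\,2^{-i}\,2^{4i/3}\,4^i=\infty.$$
When $\pi(1)=2$, this estimate is the contribution assigned to the second input. Hence the estimator of [10] has infinite variance for every window $(k,m)$.

## 4. Lower bounds

### 4.1. Black-box algorithms

An *instance* consists of $\rho$, $f$, and update maps $\Phi_u$ such that $\Phi_u(z,V)$ has law $K_u(z,\cdot)$ for a random block $V$. Let $V_1,V_2,\dots$ be independent, unobserved copies of $V$.

A *black-box algorithm* knows $f$ and the state space, and may compute and randomize freely. In one *call*, it either receives a fresh draw from $\rho$, or chooses $u$, a state $z$, and an index $r$ and receives $\Phi_u(z,V_r)$. The state is arbitrary and indices may be reused. This model contains the coupled estimator of [10], the estimator of Theorem 3.4, and Algorithm 3.1 for reversible kernels. It does not allow evaluation of the density of $\rho$.

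A canonical estimator yields estimates $\widehat\phi_N$ that use at most $N$ calls and satisfy
$$\|\widehat\phi_N-\phi\|=O_{\mathbb P}(N^{-1/2}). \tag{4.1}$$
Indeed, run independent copies, charging each at least one call, and average those completed within the budget. Their number is at most $N$ and is asymptotically a positive multiple of $N$, by the law of large numbers. Kolmogorov's maximal inequality then gives (4.1). It therefore suffices to rule out (4.1).

### 4.2. Necessity of the thresholds

Call $b:\{1,2,\dots\}\to(0,1]$ *regular* if it is nonincreasing and $b(2t)\ge c\,b(t)$ for some $c\in(0,1)$ and all $t$.

**Theorem 4.1 (Failure of the Monte Carlo rate).** *Let $\widehat\phi_N$, $N\ge1$, be black-box estimates using at most $N$ calls.*

1. *If $b$ is regular and $\sum_tb(t)=\infty$, then (4.1) fails for some instance with $d=2$, a $\{0,1\}$-valued response, reversible kernels, and $\beta(t)\le b(t)$ for all $t\ge1$.*
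2. *If $2\le q<4$, then (4.1) fails for some instance with $d=1$, $f\in L^q(\rho)$, and $\beta(t)=0$ for all $t\ge1$.*

*Proof.* In both parts we draw a random instance that contains independent hidden signs or bits. We show that (4.1) would allow them to be recovered, whereas the answers to the calls do not. This is the two-hypothesis method [21, Chapter 2], applied along a sequence of budgets. Steps 1–4 prove part 1.

*Step 1: Rates.* Replace $b(t)$ by $\min\{b(t),1/t\}$. This sequence is regular, tends to zero, and remains nonsummable by Cauchy condensation. For $k\ge1$, put $a_k=c_1[b(2^k)-b(2^{k+1})]$. Then $\sum_ka_k<\infty$. Moreover $\sum_k2^ka_k=\infty$, because $c_1\sum_k2^kb(2^k)\le2\sum_k2^ka_k$.

The $a_k$ with $2^k\ge t$ sum to at most $c_1b(t)$. If $2^l<t2^{-k}\le2^{l+1}$ with $l\ge0$, then $a_k\le c_1c^{-l-1}b(t)$. Hence, for sufficiently small $c_1>0$,
$$\sum_{k\ge1}a_k(1-2^{-k})^t\le c_1b(t)\Big(1+\sum_{l\ge0}c^{-l-1}e^{-2^l}\Big)\le\frac{b(t)}2. \tag{4.2}$$
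Choose disjoint finite sets $J_i\subseteq\{k:a_k>0\}$, $i\ge2$, such that
$$\sum_{k\in J_i}a_k\le16^{-i},\qquad s_i:=\sum_{k\in J_i}2^ka_k\ge4^i.$$
Set $\eta_i=2^{-1-\max J_i}$, $\delta_i=\eta_is_i\le1$, and $N_i=\lceil i/\delta_i^2\rceil$.

*Step 2: A random instance.* The first input is a label, the second is a bit, and $f(x)=x_2$. One label has mass $1/2$ and rate one. For each $i\ge2$, there is a group of $\Lambda_i$ equally likely labels of total mass $2^{-i}$. Draw independent fair signs $\theta_i$. Given $\theta_i=\theta$, each label of group $i$ independently receives rate $2^{-k}$ with probability
$$P_k^\theta=2^ia_k(1+\theta\eta_i2^k),\qquad k\in J_i,$$
and rate zero otherwise. These probabilities sum to at most $1/2$. At a label of positive rate, $X_2$ is a fair bit. At a label of rate zero, $X_2$ is a constant, chosen by an independent fair coin when the instance is drawn.

The map $\Phi_{\{2\}}$ refreshes the bit with probability equal to the rate of the label, and otherwise leaves the state unchanged. It uses independent components of the block for different labels. Another component of the block supplies an infinite sequence of independent draws from $\rho$. The map $\Phi_{\{1,2\}}$ returns the first of them, and $\Phi_{\{1\}}(z,\cdot)$ returns the first whose bit equals $z_2$. All three kernels are reversible, and the last two sample their targets exactly. Each bit value has probability at least $1/4$.

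Let $\omega_i$ be the total mass of the labels of positive rate in group $i$. Since $C(\{1\})=0$,
$$4(\phi_2-\phi_1)=4C(\{2\})=\frac12+\sum_{i\ge2}\omega_i. \tag{4.3}$$
By the law of large numbers, we can choose $\Lambda_i\ge i^3N_i^2$ so large that the following two properties hold with probability at least $1-8^{-i}$. The labels of rate $2^{-k}$ have total mass at most $2a_k$ for every $k\in J_i$, and
$$\Big|\omega_i-\sum_{k\in J_i}a_k-\theta_i\delta_i\Big|\le\frac{\delta_i}2. \tag{4.4}$$
Let $\mathcal G$ be the event that they hold for all $i$. Then $\mathbb P(\mathcal G)\ge55/56$. On $\mathcal G$, (4.2) gives $\beta(t)\le b(t)$ for all $t\ge1$.

*Step 3: A test.* Suppose that (4.1) holds for every instance in $\mathcal G$. Fix $i$ and disclose everything about the other groups, which are independent of $\theta_i$. Use $\widehat\phi_{N_i}$ in (4.3) to estimate $\omega_i$. Guess $\theta_i$ to be the sign of this estimate minus $\sum_{k\in J_i}a_k$.

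Since $\sqrt{N_i}\,\delta_i\to\infty$, (4.4) shows that the guess is correct with probability tending to one, for each instance in $\mathcal G$. By dominated convergence, the overall success probability has lower limit at least $55/56$.

*Step 4: Indistinguishability.* We obtain a contradiction by showing that the laws of the answers to $N_i$ calls under $\theta_i=\pm1$ have total variation distance tending to zero, uniformly in the disclosed information.

Each call examines at most four new draws from $\rho$ on average. By Markov's inequality and a union bound, the probability that two examined draws carry the same label of group $i$ is at most $4/i+(iN_i)^2/\Lambda_i\le5/i$. When a label is drawn for the first time, its bit is fair and independent of all rates and all earlier answers. For a label of rate zero, this holds because $\Phi_{\{2\}}$ does not use its constant bit.

At a cost of $5/i$ in total variation under each sign, we may therefore give every draw in group $i$ an independent fair bit. Then only calls to $\Phi_{\{2\}}$ at labels of group $i$ carry information about $\theta_i$.

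Let each such call additionally reveal whether a refresh occurs and, if so, the rate of the label. A repeated label–block pair, or a label whose rate is already revealed, gives no further information. Otherwise, suppose that the label has been tried with $m$ distinct blocks without a refresh. Labels are independent given $\theta_i=\theta$, so the conditional probability that the call reveals rate $2^{-k}$ is
$$Q_k^\theta=\frac{P_k^\theta\,2^{-k}(1-2^{-k})^m}{W^\theta},\qquad W^\theta=1-\sum_{l\in J_i}P_l^\theta\big[1-(1-2^{-l})^m\big]\in[\tfrac12,1].$$
We have $|W^+-W^-|\le2^{i+1}\delta_i$ and $\eta_i2^k\le1/2$. Hence
$$Q_k^-\le2^{i+1-k}a_k,\qquad|Q_k^+/Q_k^--1|\lesssim\eta_i2^k+2^i\delta_i.$$
It follows that
$$\sum_{k\in J_i}\frac{(Q_k^+-Q_k^-)^2}{Q_k^-}\lesssim2^i\eta_i^2s_i+8^i\delta_i^2\sum_{k\in J_i}a_k\le2^{1-i}\delta_i^2.$$
The remaining outcome, no refresh, has probability at least $1/2$ under $\theta=-1$. By the Cauchy–Schwarz inequality, its contribution to the $\chi^2$ divergence is at most the sum on the left. The refreshed bit is fair under both signs.

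Each call thus has conditional Kullback–Leibler divergence $O(2^{-i}\delta_i^2)$. By the chain rule, the total is $O(N_i2^{-i}\delta_i^2)=O(i2^{-i})$. Pinsker's inequality now shows that the success probability of any test tends to $1/2$. This contradicts Step 3 and proves part 1.

*Step 5: Moments.* For part 2 we use the standard rare-atom argument; compare [6]. Let $f(x)=x$, let the kernel return a draw from $\rho$, and fix $q'\in(q,4)$. For independent fair bits $\theta_i\in\{0,1\}$, $i\ge1$, let $\rho$ put mass $\theta_i2^{-q'i-1}$ on each of $\pm2^i$ and the remaining mass on zero. Then $f\in L^q(\rho)$ and $\phi_1=\sum_i\theta_i2^{(2-q')i}$.

With $N_i=\lceil2^{q'i}/i\rceil$, we have $\sqrt{N_i}\,2^{(2-q')i}\to\infty$. If (4.1) held for all these instances, then $\theta_i$ could be recovered, given the other bits, with probability tending to one. However, each call reveals at most one new draw, so the two laws of the answers differ by at most $N_i2^{-q'i}\to0$ in total variation. This is a contradiction. ∎

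**Corollary 4.2 (Sharp thresholds).**

1. *Let $q\in[2,\infty]$ and $a>0$. There is a black-box estimator that is canonical for all instances with $f\in L^q(\rho)$ and $\beta(t)=O(t^{-a})$ if and only if $q\ge4$ and $a>1$.*
2. *Let $q\in(4,\infty]$ and let $b$ be regular. There is a black-box estimator that is canonical for all instances with reversible kernels, $f\in L^q(\rho)$, and $\beta(t)\le b(t)$ for $t\ge1$ if and only if $\sum_tb(t)<\infty$.*

*Proof.* Sufficiency follows from Theorem 3.4 and from Theorem 3.3 with $s=4$ and $\lambda=1$, respectively. Necessity follows from Theorem 4.1 and (4.1). ∎

**Remark 4.3 (The meeting exponent).** For $b(t)=1/t$, we have $a_k=c_12^{-k-1}$. In the instances of $\mathcal G$, the lagged coupling with shared blocks satisfies, for $t\ge2$,
$$\mathbb P(\tau>t)\le\sum_{k\ge1}2a_k2^{-k}(1-2^{-k})^{t-1}=O(t^{-2}).$$
Thus the condition $\kappa>2$ in Corollary 3.5 cannot be weakened to $\kappa\ge2$.

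## 5. Concluding remarks

When exact joint samples are available, unbiased estimation of Shapley effects requires no meeting of Markov chains, and the polynomial trade-off between moments and mixing disappears. On the scales of $L^q$ responses and polynomial mixing rates, four moments and an exponent above one are necessary and sufficient for black-box algorithms. For reversible kernels, regular rates, and more than four moments, the exact mixing condition is summability.

Two borderline questions remain. Theorem 3.3 divides four logarithmic factors between its moment and mixing assumptions, and we have not determined how many are needed. We also do not know whether summability suffices when only forward simulation is possible. Finally, our results concern finiteness and orders of magnitude. For rapidly mixing chains with a good coupling, the estimator of [10] may have better constants, and a numerical comparison is left for future work.
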